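# LOWER BOUNDS FOR CONVEX HULLS OF QUADRATIC ON/OFF CONSTRAINTS WITH SHARED VARIABLES AND AN APPLICATION TO TRANSMISSION SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** One univariate quadratic on/off constraint has a small explicit convex hull. We show that this can fail for many constraints on the same variable, even with arbitrary auxiliary variables and semidefinite constraints. We give a set in which each of $m$ binary variables switches two convex quadratic constraints on one common scalar variable. Linear optimization over it takes $O(m\log m)$ operations, yet every exact semidefinite formulation of its convex hull has size $m^{\Omega(\sqrt{\log m})}$. For the analogous set with three common variables, the bound is $\exp(\Omega(m^{1/7}))$. With one variable and one constraint per switch, size $O(m^3)$ suffices. For a switched matrix inequality in thirteen common variables, every outer approximation with error $\varepsilon$ has size at least $\min\{\varepsilon^{-c},\exp(cm^{1/7})\}-1$, for an absolute $c>0$ and large $m$. The bounds for exact formulations carry over to the switched AC flows at a single bus without thermal or injection limits, and to the matrix cube problem with $2\times2$ and $4\times4$ matrices.

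**Key words.** Mixed-Integer Nonlinear Programming, On/Off Constraints, Extended Formulations, Semidefinite Programming, Optimal Transmission Switching

**AMS subject classifications.** 90C11, 90C22, 90C26, 90C90

## 1. Introduction.

Consider $m$ on/off constraints acting on the same continuous variables,

$$
q_e(x)\le y_e\ \text{ if } z_e=1,\qquad y_e=0\ \text{ if } z_e=0,\qquad e\in[m]=\{1,\dots,m\}.
$$

Here $x$ ranges over a box in $\mathbb R^d$, the variables $y_e$ are bounded, and $q_e$ is a convex quadratic function or a short list of such functions. We call the binary variable $z_e$ a *switch*.

For one constraint and scalar $x$, Bestuzheva, Hijazi and Coffrin [4] describe the convex hull in the original variables. They apply it, one constraint at a time, to Optimal Transmission Switching (OTS). In that problem all lines meeting at a bus depend on the same voltage, so one would like to convexify their constraints jointly. Disjunctive programming does this with $2^m$ pieces.

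There is good reason to expect something smaller. Minimizing a linear objective amounts to minimizing $p_0(x)+\sum_e\min\{0,p_e(x)\}$ for certain quadratics $p_e$. For fixed $d$, these have polynomially many sign patterns. For $d=1$, sorting their roots solves the problem with $O(m\log m)$ arithmetic operations, comparisons and square roots. We prove that a compact convex hull formulation nevertheless need not exist.

A *formulation of size $r$* of a convex set $K$ is a description

$$
K=\{p\mid \exists\,\xi:\ M(p,\xi)\succeq0,\ E(p,\xi)=0\},
$$

where $M$ and $E$ are affine and $M$ takes symmetric $r\times r$ values. The real coefficients and the number of auxiliary variables are unrestricted. A linear inequality contributes $1$ to the size, and a second-order cone of dimension $n$ contributes at most $n$. We write $\operatorname{xc}(K)$ for the least size.

Our main example is

$$
\Gamma_{m,d}=\left\{(x,y,y',z)\ \middle|\
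\begin{array}{l}
x\in[0,1]^d,\ z\in\{0,1\}^m,\ \text{and for all } e\in[m],\ i\in[d]:\\
x_i^2\le y_{ei}\le1,\quad (1-x_i)^2\le y'_{ei}\le1\quad\text{if } z_e=1,\\
y_{ei}=y'_{ei}=0\quad\text{if } z_e=0
\end{array}\right\}.\tag{1}
$$

Each nonlinear constraint in (1) is univariate, convex and monotone. The results are as follows, for an absolute constant $c>0$ and large $m$.

| Shared variables | Each switch controls | Formulation size | Theorem |
|---|---|---|---|
| 1 | one quadratic constraint | exact: $O(m^3)$ | 12 |
| 1 | two constraints, as in (1) | exact: at least $m^{c\sqrt{\log m}}$ | 9 |
| 3 | six constraints, as in (1) | exact: at least $\exp(cm^{1/7})$ | 9 |
| 13 | $u_e=x$, $Y_e\succeq xx^\top$, $\operatorname{tr}Y_e\le13$ | error $\varepsilon$: at least $\min\{\varepsilon^{-c},\exp(cm^{1/7})\}-1$ | 11 |

The two middle bounds also hold for relaxations that are only accurate within a fixed factor on an explicit family of objectives, with $c$ depending on the factor.

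**1.1. Related work.** Ceria and Soares [6] formulate the hull of a union of convex sets using perspective functions. Descriptions without auxiliary variables are known for a single switch [4, 9, 11], and hulls for individual lines are used in OTS [4, 10]. Joint hulls have been studied when each switch has its own continuous variable. See [1, 25] for two switches and [2, 24] for convex quadratic objectives.

Lee, Raghavendra and Steurer [13] proved the first superpolynomial bounds on the semidefinite size of explicit polytopes. Exponential or nearly exponential bounds are now known [12, 16, 17], including for the tractable problems of perfect matching [16] and optimization over certain matroids [17]. Those results concern finite solution sets. Here the difficulty comes from the continuous variables: for fixed $d$, restricting $x$ in (1) to $n$ values gives a linear formulation of size $O(mn)$. To our knowledge, no superpolynomial bound was known for quadratic on/off constraints on a fixed number of shared variables, or for matrix cubes of fixed order with auxiliary variables allowed.

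Several ingredients of the proof are borrowed. Expanding a factorization at a generic point is an idea of Scheiderer [21], who used it to rule out semidefinite representations altogether. Square roots of averaged factors are in the spirit of [13], and our averaging step is a form of the random access code bound [14]. The polynomial method that we use is due to Razborov [20] and Sherstov [22]. Smoothing by a random projection is classical; see [18].

Section 2 collects the tools. Section 3 proves a lower bound for factorizations that are quadratic in the shared variables, and Section 4 reduces arbitrary formulations to that case. Section 5 treats OTS and matrix cubes, and Section 6 lists what remains open.

## 2. Formulations and Valid Inequalities.

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ and abbreviate positive semidefinite to PSD. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean or operator norm, the Frobenius norm and the trace norm. Logarithms are natural.

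**2.1. Known results.** We use two facts about semialgebraic maps [7, Chapters 6 and 7]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a cube is $C^3$ on a dense open subset.

LEMMA 1 (cf. [8]). *Suppose that $K\ne\varnothing$ has a formulation of size $r$. There are PSD matrices $A(p)$ and $B(\ell)$ of order $r+1$ such that $\ell(p)=\langle A(p),B(\ell)\rangle$ for all $p\in K$ and all affine functions $\ell$ that are nonnegative on $K$. Both $A$ and $B$ can be chosen semialgebraic.*

*Proof.* Restrict to the affine hull of the feasible pairs $(p,\xi)$, and compress $M$ to its range at a relative interior point. The system is now strictly feasible. Duality gives $B\succeq0$ and $\lambda\ge0$ with $\ell(p)=\langle M(p,\xi),B\rangle+\lambda$ on the affine hull. Use the factors $M\oplus1$ and $B\oplus\lambda$, padded with zeros, and select $\xi$ and $(B,\lambda)$ semialgebraically. ∎

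LEMMA 2 (cf. [5]). *Consider two families of PSD matrices of order $r$, with $\langle A,B\rangle\le\Delta$ for all $A$ in the first and $B$ in the second. One can apply a single map of the form $S\mapsto PSP^\top$ to each family, preserving these inner products, so that $\operatorname{tr}A\le\Delta$ and $\operatorname{tr}B\le r$ throughout.*

*Proof.* As long as either family has a nonzero common kernel, compress both to its orthogonal complement. Each family then has a positive definite convex combination, so the other is bounded. Choose a matrix of maximum determinant in the closed convex hull of the second family, and change bases so that it is $I$. Then $\operatorname{tr}A=\langle A,I\rangle\le\Delta$, and optimality gives $\operatorname{tr}(B-I)\le0$. Finally, pad with zeros. ∎

We also need three standard inequalities. For PSD matrices $R,R'$, the Powers–Størmer inequality [19] states that

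$$
2\operatorname{tr}\big(R^{1/2}R'^{1/2}\big)\ge\operatorname{tr}R+\operatorname{tr}R'-\|R-R'\|_1.\tag{2}
$$

For $r\times r$ matrices $O_j$ with $\|O_j\|\le1$ and independent uniform signs $\epsilon_j$, [23, Theorem 4.1.1] gives

$$
\mathbb E\Big\|\sum_{j=1}^L\epsilon_jO_j\Big\|\le\sqrt{2L\log(2r)}.\tag{3}
$$

Bernstein's inequality states that a real polynomial $Q$ satisfies

$$
|Q'(u)|\le\frac{\deg Q}{\sqrt{1-u^2}}\ \max_{[-1,1]}|Q|\qquad\text{for } |u|<1.\tag{4}
$$

**2.2. Packing inequalities.** Assign pairwise disjoint open balls in $\mathbb R^d$, with centers $s_e$ and radii $\rho_e$, to a nonempty set of switches. The associated *packing function* is

$$
\varphi(x,z)=\sum_e z_e\Big(1-\frac{\|x-s_e\|^2}{\rho_e^2}\Big).
$$

At most one term is positive, so $\varphi\le1$ on $\mathbb R^d\times\{0,1\}^m$.

Let $\Phi_{m,d}$ be the set of packing functions with centers in $[0,1]^d$. For $\varphi\in\Phi_{m,d}$, define the linear function

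$$
\ell_\varphi=\sum_e\Big[z_e-\rho_e^{-2}\sum_{i=1}^d\big((1-s_{ei})y_{ei}+s_{ei}y'_{ei}-s_{ei}(1-s_{ei})z_e\big)\Big].
$$

The identity $(x-s)^2=(1-s)x^2+s(1-x)^2-s(1-s)$ shows that $\ell_\varphi\le\varphi(x,z)$ on $\Gamma_{m,d}$. Equality holds at the point $\pi(x,z)\in\Gamma_{m,d}$ given by $y_{ei}=z_ex_i^2$ and $y'_{ei}=z_e(1-x_i)^2$. In particular, the maximum of $\ell_\varphi$ over $\Gamma_{m,d}$ is $1$.

## 3. Quadratic Factorizations.

Fix $\gamma\ge1$. It will be the factor by which a relaxation may overestimate the maximum of $\ell_\varphi$.

**3.1. Test systems.** We fix a packing and give each ball a block of switches, any one of which may be assigned to it.

DEFINITION 3. *A test system consists of the following data.*

- *Pairwise disjoint open balls in $\mathbb R^d$, indexed by $f\in[k]$, with radii $\rho_f$ and centers $s_f$ satisfying $\|s_f\|\le1$.*
- *A random point $\sigma$ with finitely many values, all of norm at most $1$, and weights $\lambda_f(\sigma)\in[0,1]$ such that*
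$$
\mathbb E\big[\lambda_f(\sigma)(\sigma-s_f)\big]=0\qquad\text{for all } f.\tag{5}
$$
- *Integers $L\ge1$ and $\kappa\ge2$, and disjoint blocks $E_1,\dots,E_k\subseteq[m]$, each of size $(L+1)n$, where $n=(2\kappa+1)^2$.*

Its parameters are

$$
T=\mathbb E\sum_f\lambda_f(\sigma),\qquad
V=\mathbb E\sum_f\lambda_f(\sigma)\frac{\|\sigma-s_f\|^2}{\rho_f^2},\qquad
\Delta=3+4\sum_f\rho_f^{-2}.
$$

For $\zeta\in\{0,1\}^k$ and $\sigma\in\mathbb R^d$, put

$$
F^\zeta(\sigma)=1-\frac1\gamma\sum_f\zeta_f\Big(1-\frac{\|\sigma-s_f\|^2}{\rho_f^2}\Big)\ \ge0.
$$

A *selection* is a tuple $a\in E_1\times\dots\times E_k$. We set $F_a(\sigma,z)=F^\zeta(\sigma)$ with $\zeta_f=z_{a_f}$.

A test system also determines a random switch pattern. Independently in each block, distribute the labels $0,\dots,L$ uniformly at random, using each label exactly $n$ times. Call this labeling $\omega$. Choose $w\in\{0,1\}^L$ uniformly and independently. The pattern $z(\omega,w)$ gives the value $w_j$ to every switch with label $j\ge1$, and the value $0$ to all other switches.

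DEFINITION 4. *Let $\eta>0$. An $\eta$-factorization of order $r$ consists of*

- *a set $\mathcal G$ of patterns with $\Pr[z(\omega,w)\in\mathcal G]\ge1-1/(16\gamma)$,*
- *PSD matrices $B(a)$ of order $r$, one for each selection, and*
- *matrix polynomials $A(\sigma,z)$, $z\in\mathcal G$, of degree at most two in $\sigma$ and PSD for every $\sigma\in\mathbb R^d$,*

*such that, for all $a$, all $z\in\mathcal G$ and all $\sigma\in\mathbb R^d$,*

$$
F_a(\sigma,z)\le\langle A(\sigma,z),B(a)\rangle\le F_a(\sigma,z)+\eta(1+\|\sigma\|^2).\tag{6}
$$

**3.2. The main estimate.** From a factorization we construct a function $H(\sigma,\zeta)$ that is affine in $\sigma$, is nearly $1$ at $\zeta=0$, and is essentially bounded by $\sqrt{F^\zeta(\sigma)}$. Switching on ball $f$ must lower $H$ at $s_f$. By (5), these decreases add up to a steep initial slope. A small factorization makes $H$ behave like a polynomial of low degree in $\zeta$, and such a polynomial cannot combine that slope with square-root growth.

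THEOREM 5. *Suppose that a test system has an $\eta$-factorization of order $r$, where*

$$
L\ge2^{11}\gamma^2\log(2r)\qquad\text{and}\qquad\eta\le(100\gamma)^{-4}(r\Delta)^{-2}.
$$

*Then $D=\lceil\log(2r\Delta)/\log\kappa\rceil$ satisfies*

$$
T\le192\gamma D^2+16\gamma D\sqrt V.
$$

*Proof.* Put $\tau=\eta^{1/4}\sqrt{r\Delta}$, so that $\eta\le\tau\le1/(100\gamma)$. Set $A(\sigma,z)=0$ for $z\notin\mathcal G$. The upper bound in (6) then holds for all $z$, and it is at most $\Delta$ when $\|\sigma\|\le1$. By Lemma 2 we may assume that

$$
\operatorname{tr}A(\sigma,z)\le\Delta\quad\text{for }\|\sigma\|\le1,\qquad\operatorname{tr}B(a)\le r.
$$

The inner products are polynomials in $\sigma$, so this rescaling preserves them on all of $\mathbb R^d$.

**Step 1: construction of $H$.** Fix a labeling $\omega$ and a label $j\in[L]$. For $\zeta\in\{0,1\}^k$, define a distribution $\mu_\zeta$ on selections with independent coordinates. The switch $a_f$ is uniform among those in $E_f$ labeled $j$ if $\zeta_f=1$, and among those labeled $0$ if $\zeta_f=0$. Put

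$$
A^i(\sigma)=\mathbb E_w\big[A(\sigma,z(\omega,w))\mid w_j=i\big],\qquad i=0,1.
$$

If $a$ is in the support of $\mu_\zeta$, then $z(\omega,w)_{a_f}=\zeta_fw_j$. Hence

$$
\langle A^1(\sigma),B(a)\rangle\le F^\zeta(\sigma)+\eta(1+\|\sigma\|^2),\qquad\langle A^0(0),B(a)\rangle\le1+\eta.\tag{7}
$$

Define

$$
N=\big(\mathbb E_{a\sim\mu_0}B(a)\big)^{1/2},\qquad R^i=NA^i(0)N.
$$

The matrix $N$ does not depend on $j$. Since $F^0\equiv1$, (7) gives $\operatorname{tr}R^i\le2$.

Write $A^1(\sigma)=A^1(0)+A'(\sigma)+A''(\sigma)$, with $A'$ linear and $A''$ homogeneous quadratic. Letting $\sigma$ tend to infinity along rays, and using (7) with $\zeta=0$, we obtain

$$
A''(\sigma)\succeq0,\qquad\operatorname{tr}\big(NA''(\sigma)N\big)\le\eta\|\sigma\|^2.
$$

From now on $\|\sigma\|\le1$. We have $\operatorname{tr}A''(\sigma)\le\Delta$, because $2A''(\sigma)\preceq A^1(\sigma)+A^1(-\sigma)$. For every unit vector $v$, the quadratic $t\mapsto v^\top NA^1(t\sigma)Nv$ is nonnegative. Its discriminant gives $\|NA'(\sigma)N\|\le3\sqrt\eta$. Consequently $NA^1(\sigma)N\preceq R^1+4\sqrt\eta\,I$, and the matrix $X=(R^1+4\sqrt\eta\,I)^{-1/2}$ satisfies

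$$
\|A^1(\sigma)^{1/2}NX\|\le1,\qquad\|A''(\sigma)^{1/2}NX\|\le\tfrac12\eta^{1/4},\qquad\|NA'(\sigma)NX\|\le\tfrac32\eta^{1/4}.\tag{8}
$$

The polar decomposition of $A^0(0)^{1/2}N$ provides a matrix $G$ with $G^\top G=A^0(0)$ and $GN=(R^0)^{1/2}$. Set

$$
C(\sigma)=\big(A^1(\sigma)-A''(\sigma)\big)NXG,\qquad
H(\sigma,\zeta)=\mathbb E_{\omega,j}\,\mathbb E_{a\sim\mu_\zeta}\operatorname{tr}\big(C(\sigma)B(a)\big),
$$

where $j$ is uniform in $[L]$. Both $C$ and $H$ are affine in $\sigma$. The trace bounds and (8) give $\|C(\sigma)\|_F\le2\Delta$.

**Step 2: an upper bound.** For PSD matrices $S$ and $B$, the Cauchy–Schwarz inequality gives

$$
|\operatorname{tr}(SNXGB)|\le\langle S,B\rangle^{1/2}\,\|S^{1/2}NX\|\,\langle A^0(0),B\rangle^{1/2}.
$$

Apply this with $S=A^1(\sigma)$ and with $S=A''(\sigma)$. Using (7), (8) and $\langle A''(\sigma),B(a)\rangle\le r\Delta$, we get

$$
|H(\sigma,\zeta)|\le\sqrt{(1+\eta)\big(F^\zeta(\sigma)+2\eta\big)}+\tau.\tag{9}
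$$

Let $\mathbf 1_f$ be the $f$th unit vector. Since $F^{\mathbf 1_f}(s_f)=1-1/\gamma$, the arithmetic–geometric mean inequality yields

$$
H(s_f,\mathbf 1_f)\le1-\frac1{2\gamma}+3\tau.\tag{10}
$$

**Step 3: a lower bound at $\zeta=0$.** For fixed $\omega$ and $j$,

$$
\mathbb E_{a\sim\mu_0}\operatorname{tr}\big(C(\sigma)B(a)\big)=\operatorname{tr}\big(NC(\sigma)N\big)
=\operatorname{tr}\big((R^1+NA'(\sigma)N)\,X\,(R^0)^{1/2}\big).
$$

For $t\ge0$ and $\delta>0$ we have $0\le\sqrt t-t/\sqrt{t+\delta}\le\sqrt\delta$. Thus $\|R^1X-(R^1)^{1/2}\|\le2\eta^{1/4}$. Also $\operatorname{tr}\big((R^0)^{1/2}\big)\le\sqrt{2r}$. By (8), the displayed quantity differs from $\operatorname{tr}\big((R^1)^{1/2}(R^0)^{1/2}\big)$ by at most $\frac72\eta^{1/4}\sqrt{2r}\le3\tau$. By (2), it is at least

$$
\tfrac12(\operatorname{tr}R^1+\operatorname{tr}R^0)-\tfrac12\|R^1-R^0\|_1-3\tau.\tag{11}
$$

Put $R_w=NA(0,z(\omega,w))N$. By (6), $\operatorname{tr}R_w\le2$ always, and $\operatorname{tr}R_w\ge1$ if $z(\omega,w)\in\mathcal G$. The first term of (11) equals $\mathbb E_w\operatorname{tr}R_w$, so its mean over $\omega$ is at least $1-1/(16\gamma)$.

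For the second term, fix $\omega$ and display the dependence on $j$. With $\epsilon_j=2w_j-1$, we have $R^1_j-R^0_j=2\,\mathbb E_w[\epsilon_jR_w]$. Choose matrices $O_j$ of norm at most one with $\langle O_j,R^1_j-R^0_j\rangle=\|R^1_j-R^0_j\|_1$. Then (3) gives

$$
\frac1L\sum_j\tfrac12\|R^1_j-R^0_j\|_1=\frac1L\,\mathbb E_w\Big\langle R_w,\sum_j\epsilon_jO_j\Big\rangle
\le2\sqrt{\frac{2\log(2r)}L}\le\frac1{16\gamma}.
$$

Therefore $H(\sigma,0)\ge1-1/(8\gamma)-3\tau$. Together with (10), this shows that

$$
H(s_f,\mathbf 1_f)-H(s_f,0)\le-\frac1{4\gamma}\qquad\text{for every } f.\tag{12}
$$

**Step 4: a univariate polynomial.** Let $p\in[0,1]$. Draw $\sigma$ as in the test system, and then draw independent bits $\zeta_f$ with means $p\lambda_f(\sigma)$. The function $P(p)=\mathbb E\,H(\sigma,\zeta)$ is a polynomial. Since $H$ is affine in $\sigma$, (5) and (12) give

$$
\begin{aligned}
P'(0)&=\sum_f\mathbb E\big[\lambda_f(\sigma)\big(H(\sigma,\mathbf 1_f)-H(\sigma,0)\big)\big]\\
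&=\sum_f\mathbb E[\lambda_f(\sigma)]\,\big(H(s_f,\mathbf 1_f)-H(s_f,0)\big)\le-\frac T{4\gamma}.
\end{aligned}\tag{13}
$$

Moreover $\mathbb E\,F^\zeta(\sigma)\le1+pV$. By (9) and Jensen's inequality,

$$
|P(p)|\le2+2\sqrt{pV}\qquad\text{for } 0\le p\le1.\tag{14}
$$

We next bound $P$ on a complex disk. Fix $j$ and one block. For a complex function $\beta$ on the block, let $S^0\beta$ and $S^1\beta$ be its averages over the switches labeled $0$ and $j$, viewed as functions of the labeling. We use $L^2$ norms with respect to the uniform probability measures.

Each label class is a uniform $n$-subset of the block. Hence $S^0$ and $S^1$ preserve constants and means. On functions of mean zero they have norm at most $n^{-1/2}$, by the variance bound for sampling without replacement. Since $\sqrt n=2\kappa+1$, the operator $S(t)=(1-t)S^0+tS^1$ has norm at most $1$ for every complex $t$ with $|t|\le\kappa$. The same holds for tensor products of such operators. Applying them entrywise to $B$, we have

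$$
P(p)=\mathbb E_{\sigma,j,\omega}\operatorname{tr}\Big(C(\sigma)\,\Big[\bigotimes_fS\big(p\lambda_f(\sigma)\big)B\Big](\omega)\Big).
$$

This is an identity of polynomials. Cauchy–Schwarz, with $\|C(\sigma)\|_F\le2\Delta$ and $\|B(a)\|_F\le r$, gives $|P(p)|\le2r\Delta$ for all complex $p$ with $|p|\le\kappa$.

By Cauchy's estimate, the coefficient of $p^i$ has modulus at most $2r\Delta\kappa^{-i}$. The truncation $P_D$ of $P$ at degree $D$ therefore differs from $P$ by at most $2r\Delta\kappa^{-D}\le1$ on $[0,1]$.

**Step 5: the slope at zero.** Let $Q(u)=(P_D(u^2)-P_D(0))/u$. This polynomial has degree less than $2D$ and satisfies $Q(0)=0$ and $Q'(0)=P'(0)$. By (14),

$$
|Q(u)|\le6/|u|+2\sqrt V\qquad\text{for } 0<|u|\le1.
$$

Let $M=\max_{[-1,1]}|Q|$. For $|u|\le1/(4D)$, (4) gives $|Q'(u)|\le3DM$, and hence $|Q(u)|\le3M/4$. The maximum is thus attained at a point with $|u|\ge1/(4D)$, so $M\le24D+2\sqrt V$. Applying (4) at zero gives $|P'(0)|\le48D^2+4D\sqrt V$. Comparison with (13) proves the theorem. ∎

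**3.3. Two packings.** Put

$$
\psi_1(m)=(\log m)^{3/2},\qquad\psi_3(m)=m^{1/7},\qquad\eta(r,m)=(100\gamma)^{-4}r^{-2}m^{-4}.
$$

COROLLARY 6. *There are $c>0$ and $m_0$, depending only on $\gamma$, with the following property. For $d\in\{1,3\}$ and $m\ge m_0$, there is a test system on $m$ switches, with $\Delta\le m^2$, for which every $\eta(r,m)$-factorization of order $r$ satisfies $\log r\ge c\,\psi_d(m)$.*

*Proof.* In both constructions $L=\Omega(\psi_d(m))$, so we are done if the hypothesis on $L$ in Theorem 5 fails. Otherwise that theorem gives

$$
\frac{\log(2r\Delta)}{\log\kappa}+1\ \ge\ D=\Omega\big(\min\{\sqrt T,\ T/\sqrt V\}\big).\tag{15}
$$

- $[d=1]$ Let $t=\lfloor(\log m)/10\rfloor$. For every interval $J$ in stages $0,\dots,t-1$ of the middle-thirds Cantor construction on $[0,1]$, take its open middle third as a ball. Let $\sigma$ be the midpoint of a uniformly chosen interval of stage $t$. Let $\lambda_J(\sigma)$ be $1$ if $\sigma\in J$ and $0$ otherwise.

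  Symmetry gives (5). We have $T=t$, and $V\le9t$ because $J$ has half-length $3\rho_J$. Also $k<2^t$ and $\Delta=O(18^t)$. Take $\kappa=\lfloor m^{1/8}\rfloor$ and $L=\lfloor m^{1/4}\rfloor$. For large $m$, the blocks fit in $[m]$ and $\Delta\le m$. By (15), $\log r\ge\Omega(\sqrt t\,\log m)-O(\log m)$.

- $[d=3]$ Let $t=\lfloor(m/75)^{2/7}\rfloor$. Divide $[0,\frac12]^3$ into $t^3$ equal cubes and take their inscribed open balls, of radius $1/(4t)$. Let $\sigma$ be a uniform vertex of $[0,\frac12]^3$. Let the weights $\lambda_f(\cdot)$ express $s_f$ as a convex combination of these eight vertices.

  Then (5) holds, $T=t^3/8$, $V\le12t^2T$ and $\Delta=3+64t^5\le m^2$. Take $\kappa=2$ and $L=\lceil\sqrt t\rceil$. The blocks use $25t^3(L+1)\le75t^{7/2}\le m$ switches. By (15), $\log r\ge\Omega(\sqrt t)-O(\log m)$. ∎

## 4. The Size of the Convex Hull.

**4.1. Exact formulations.** We first show that a sufficiently smooth factorization yields a quadratic one.

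LEMMA 7. *Fix a test system and $0<\eta\le1$, and put $\Lambda=\sqrt{\Delta/\eta}$. Let $\mathcal G$ and $B(a)$ be as in Definition 4. Suppose that, for every $z\in\mathcal G$, a $C^2$ function $A(\sigma,z)$ on the ball $\|\sigma\|\le\Lambda$*

- *is PSD and satisfies $\langle A(\sigma,z),B(a)\rangle=F_a(\sigma,z)$ for all $a$, and*
- *differs from its second-order Taylor polynomial at $0$ by at most $\delta$ in operator norm.*

*If $\delta\operatorname{tr}B(a)\le\eta$ for all $a$, then the system has an $\eta$-factorization of the same order.*

*Proof.* Fix $z$, and let $S(\sigma)$ be the Taylor polynomial plus $\delta I$. It is PSD on the ball, and so is

$$
\widetilde A(\sigma)=S(\sigma)+\Lambda^{-2}\|\sigma\|^2S(0).
$$

For $\|\sigma\|=\Lambda$, write $S(t\sigma)=S_0+tS_1+t^2S_2$. Then $S_0\succeq0$ and $S_0\pm S_1+S_2\succeq0$. For $t\ge1$ it follows that

$$
\widetilde A(t\sigma)=S_0+t^2(S_0+S_1/t+S_2)\succeq0.
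$$

Thus $\widetilde A$ is PSD everywhere. Since $F_a$ equals its own Taylor polynomial, $\langle S(\sigma),B(a)\rangle=F_a(\sigma,z)+\delta\operatorname{tr}B(a)$. At $\sigma=0$ this is at most $\Delta$, and (6) follows for $\widetilde A$. ∎

PROPOSITION 8. *Let $d\in\{1,3\}$ and $m\ge m_0$, with $c$ and $m_0$ as in Corollary 6. Suppose that*

$$
1-\varphi(x,z)/\gamma=\langle A(x,z),B(\varphi)\rangle\qquad\text{for all } x\in[0,1]^d,\ z\in\{0,1\}^m,\ \varphi\in\Phi_{m,d},
$$

*where the factors are PSD of order $r$ and $A$ is semialgebraic. Then $\log r\ge c\,\psi_d(m)$.*

*Proof.* Choose $x_0\in(0,1)^d$ near which all $2^m$ maps $A(\cdot,z)$ are $C^3$. Take the test system of Corollary 6. For small $h>0$, let $\varphi_{a,h}\in\Phi_{m,d}$ assign to switch $a_f$ the ball with center $x_0+hs_f$ and radius $h\rho_f$. Then

$$
1-\varphi_{a,h}(x,z)/\gamma=F_a\big((x-x_0)/h,\,z\big)\le\Delta/h^2\qquad\text{for } x\in[0,1]^d.
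$$

Apply Lemma 2 to the matrices $A(x,z)$ and the matrices $h^2B(\varphi_{a,h})$, for all small $h$ simultaneously. We may then assume $\operatorname{tr}B(\varphi_{a,h})\le r/h^2$, with $A$ independent of $h$.

Put $\eta=\eta(r,m)$. On the ball $\|\sigma\|\le\Lambda$, the map $\sigma\mapsto A(x_0+h\sigma,z)$ has Taylor remainder $\delta=O(h^3)$ as $h\to0$. Hence $\delta\operatorname{tr}B(\varphi_{a,h})=O(h)$. For small enough $h$, Lemma 7 applies with $\mathcal G=\{0,1\}^m$, and Corollary 6 gives the bound. ∎

The main result now follows.

THEOREM 9. *For every $\gamma\ge1$ there is $c>0$ such that the following holds for all sufficiently large $m$. Let $K\supseteq\Gamma_{m,d}$ be a convex set on which $\ell_\varphi\le\gamma$ for all $\varphi\in\Phi_{m,d}$. Then*

$$
\operatorname{xc}(K)\ge m^{c\sqrt{\log m}}\quad\text{if } d=1,\qquad
\operatorname{xc}(K)\ge\exp(cm^{1/7})\quad\text{if } d=3.
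$$

*In particular, these bounds hold for $K=\operatorname{conv}(\Gamma_{m,d})$.*

*Proof.* Apply Lemma 1 to the points $\pi(x,z)$ and the functions $1-\ell_\varphi/\gamma$. The resulting factorization has order $\operatorname{xc}(K)+1$ and satisfies the hypotheses of Proposition 8. Decreasing $c$ absorbs the added $1$. ∎

**4.2. Outer approximations.** The preceding proof uses arbitrarily small balls, so it gives no bound for a prescribed absolute error. Additional shared variables let us control the scale. Let $\Omega_m$ be the set of $(x,u,Y,z)$ with $x\in[0,1]^{13}$, $z\in\{0,1\}^m$ and, for every $e$,

$$
u_e=x,\quad Y_e\succeq xx^\top,\quad\operatorname{tr}Y_e\le13\quad\text{if } z_e=1,\qquad\quad u_e=0,\quad Y_e=0\quad\text{if } z_e=0.
$$

An *$\varepsilon$-approximation* is a convex set $K\supseteq\Omega_m$ all of whose points lie within $\ell_\infty$ distance $\varepsilon$ of $\operatorname{conv}(\Omega_m)$. In this subsection, $C$ denotes absolute constants.

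LEMMA 10. *Let $A$ be a Borel matrix function on $\mathbb R^3\times\mathbb R^{10}$ that vanishes outside $[0,1]^{13}$ and satisfies $\|A\|_F\le1$. For $\Theta$ uniform in $[0,1/40]^{3\times10}$, define*

$$
A_\Theta(s)=\int_{[0,1]^{10}}A(s-\Theta v,v)\,dv,\qquad J(\Theta)=\int_{\mathbb R^3}(1+\|\xi\|)^3\,\|\widehat{A_\Theta}(\xi)\|_F\,d\xi,
$$

*where the hat denotes the Fourier transform. Then $\mathbb E\,J(\Theta)\le C$. When $J(\Theta)$ is finite, $A_\Theta$ agrees almost everywhere with a $C^3$ function whose third derivatives have norm at most $CJ(\Theta)$.*

*Proof.* A change of variables gives $\widehat{A_\Theta}(\xi)=\widehat A(\xi,\Theta^\top\xi)$. The ten coordinates of $\Theta^\top\xi$ are independent, and each has density at most $40/\|\xi\|_\infty$. Hence

$$
\mathbb E\|\widehat{A_\Theta}(\xi)\|_F^2\le C\|\xi\|^{-10}\int_{\mathbb R^{10}}\|\widehat A(\xi,\xi')\|_F^2\,d\xi'.
$$

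Use this for $\|\xi\|\ge1$, and use the boundedness of $\widehat A$ for $\|\xi\|<1$. Plancherel's theorem gives

$$
\mathbb E\int(1+\|\xi\|)^{10}\,\|\widehat{A_\Theta}(\xi)\|_F^2\,d\xi\le C.
$$

Since $(1+\|\xi\|)^{-4}$ is integrable on $\mathbb R^3$, Cauchy–Schwarz gives the first claim. Fourier inversion gives the second. ∎

THEOREM 11. *There is an absolute constant $c>0$ such that, for all sufficiently large $m$ and all $0<\varepsilon<1$, every $\varepsilon$-approximation $K$ of $\Omega_m$ satisfies*

$$
\operatorname{xc}(K)+1\ge\min\{\varepsilon^{-c},\ \exp(cm^{1/7})\}.
$$

*There is an $\varepsilon$-approximation of size $O(m\min\{\varepsilon^{-13},2^m\})$.*

*Proof.* Let $r=\operatorname{xc}(K)+1\ge2$ be finite. Take $\gamma=2$, let $c_0$ and $m_0$ be the constants of Corollary 6, and assume $m\ge m_0$. Put

$$
m'=\max\{m_0,\ \lceil(2\log r/c_0)^7\rceil\}.
$$

If $m'>m$, then $\log r\ge\frac12c_0m^{1/7}$ and we are done. Otherwise take the three-dimensional test system on the first $m'$ switches, and set the other switches to zero. With $\eta=\eta(r,m')$, this system has no $\eta$-factorization of order $r$.

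Let $\Lambda$ be as in Lemma 7, and put $h=\eta/(C_0r\Delta\Lambda^3)$ for a sufficiently large absolute constant $C_0$. Then $h\Lambda\le1/4$. Since $m'=O(r)$, both $\Delta$ and $1/h$ are at most $r^C$.

Let $s_0=(\frac12,\frac12,\frac12)$ and $t_f=s_0+hs_f$. For $\Theta\in[0,1/40]^{3\times10}$, put $\Pi=[\,I\ \ \Theta\,]$ and

$$
\ell_{\Theta,a}=\sum_f\Big[z_{a_f}-\frac{\operatorname{tr}(\Pi Y_{a_f}\Pi^\top)-2t_f^\top\Pi u_{a_f}+\|t_f\|^2z_{a_f}}{h^2\rho_f^2}\Big].
$$

On $\Omega_m$, this linear function is bounded above by a packing function of $(\Pi x,z)$, with equality when $Y_e=z_exx^\top$ for all $e$. It is therefore at most $1$ there. The absolute values of its coefficients sum to at most $C_1\Delta/h^2$, for an absolute constant $C_1$.

Suppose that $\varepsilon\le h^2/(C_1\Delta)$. Then $\ell_{\Theta,a}\le2$ on $K$. Lemmas 1 and 2 give PSD factors of order $r$, with $A$ semialgebraic and independent of $\Theta$, such that

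$$
\langle A(x,z),B(\Theta,a)\rangle=F_a\big((\Pi x-s_0)/h,\,z\big),\qquad\operatorname{tr}A\le C\Delta/h^2,\qquad\operatorname{tr}B\le r.
$$

Extend each $A(\cdot,z)$ by zero and apply Lemma 10 after rescaling. Averaging over $z=z(\omega,w)$, we find a single $\Theta$ with $\mathbb E_zJ(\Theta,z)\le C\Delta/h^2$. By Markov's inequality, $J(\Theta,z)\le32C\Delta/h^2$ on a set $\mathcal G$ of probability at least $31/32=1-1/(16\gamma)$.

If $\|s-s_0\|\le1/4$ and $v\in[0,1]^{10}$, then $(s-\Theta v,v)$ lies in $[0,1]^{13}$ and is mapped to $s$ by $\Pi$. Thus, for $\|\sigma\|\le\Lambda$,

$$
A_\Theta(s_0+h\sigma,z)\succeq0,\qquad\langle A_\Theta(s_0+h\sigma,z),B(\Theta,a)\rangle=F_a(\sigma,z).
$$

For $z\in\mathcal G$, both properties pass to the $C^3$ version of $A_\Theta$ by continuity. Its Taylor remainder on this ball is at most $\delta=C(\Delta/h^2)(h\Lambda)^3$, and $\delta r\le\eta$ by the choice of $C_0$. Lemma 7 now gives an $\eta$-factorization of order $r$, a contradiction. Hence $\varepsilon>h^2/(C_1\Delta)\ge r^{-C}$, which proves the lower bound.

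For the upper bound, the disjunction over $z$ gives an exact formulation of size $O(m2^m)$ [6]. Alternatively, restrict $x$ to a grid of $O(\varepsilon^{-13})$ points with spacing at most $\varepsilon/4$. At each grid point the hull is a product of $m$ sets of constant size. Rounding $x$ down to a grid point $\tilde x$, and replacing $u_e$ and $Y_e$ by $z_e\tilde x$ and $Y_e+z_e(\tilde x\tilde x^\top-xx^\top)$, preserves feasibility and changes each coordinate by at most $\varepsilon/2$. The hull over the grid, enlarged by a cube of radius $\varepsilon/2$, is therefore an $\varepsilon$-approximation of size $O(m\varepsilon^{-13})$. ∎

Taking $\varepsilon=\exp(-m^{1/7})$ shows that $\Omega_m$ has no family of approximations of size polynomial in $m$ and $\log(1/\varepsilon)$.

**4.3. One constraint per switch.** The second constraint in (1) is essential for $d=1$. The following complement uses a standard relaxation and a sorting argument familiar from submodular optimization; compare [2].

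THEOREM 12. *Let $x$ range over a compact interval. For each $e\in[m]$, let $q_e$ be a quadratic, let $I_e^0,I_e^1$ be closed intervals, and let $y_e^l,y_e^u$ be finite bounds. Impose*

$$
x\in I_e^0,\ \ y_e=0\quad\text{if } z_e=0,\qquad x\in I_e^1,\ \ \max\{q_e(x),y_e^l\}\le y_e\le y_e^u\quad\text{if } z_e=1.
$$

*The convex hull of the feasible points $(x,y,z)$ has a formulation of size $O(m^3)$.*

*Proof.* First suppose that all $q_e$ are monotone on $[a,b]$. We give a formulation of size $O(m^2)$ for the hull of the points $(x,z,t)$ with $x\in[a,b]$, $z\in\{0,1\}^m$ and $t_e=z_eq_e(x)$.

Write $x=\alpha a+\beta b$ with $\alpha+\beta=1$, and identify polynomials in $x$ of degree at most two with quadratic forms in $(\alpha,\beta)$. Let $\mathcal L$ be a linear functional on such forms whose coefficients have degree at most two in $z$, with $z_e^2=z_e$. Require that

- $\mathcal L((\alpha+\beta)^2)=1$,
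- $\mathcal L(G^2)\ge0$ for all $G$ in the span of $\alpha,\beta$ and the products $z_e\alpha,z_e\beta$, and
- $\mathcal L(\xi\xi'\alpha^i\beta^{2-i})\ge0$ for $i=0,1,2$ and all $\xi,\xi'\in\{z_e,1-z_e: e\in[m]\}$.

This system has size $O(m^2)$. Its projection $(\mathcal L(x),\mathcal L(z_e),\mathcal L(z_eq_e))$ contains the hull. For the converse, we show that $\mathcal L(F)\ge0$ for each valid affine inequality $F=p_0+\sum_ez_ep_e\ge0$. Here every $p_e$ with $e\ge1$ is monotone.

A quadratic $p$ that is nonnegative on $[a,b]$ can be written as

$$
p=\big(\sqrt{p(a)}\,\alpha-\sqrt{p(b)}\,\beta\big)^2+\nu\alpha\beta,\qquad\nu\ge0.\tag{16}
$$

The system is invariant under $z_e\mapsto1-z_e$. We may therefore assume, for each $e\ge1$, that either $p_e\ge0$ on $[a,b]$ or $p_e(a)>0>p_e(b)$. In the first case, (16) gives $\mathcal L(z_ep_e)\ge0$. Deleting this term leaves a valid inequality, so we delete all such terms.

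Number the remaining switches $1,\dots,k$ in nonincreasing order of $\mathcal L(z_e\alpha\beta)$. Each partial sum $p_0+\dots+p_j$ is nonnegative, so (16) writes it as $G_j^2+\nu_j\alpha\beta$. The partial sums increase at $a$ and decrease at $b$. Hence $D_j=G_j-G_{j-1}$ has nonnegative coefficients. With $z_0=1$ and $z_{k+1}=0$, expansion gives

$$
F=\Big(G_0+\sum_{j=1}^kz_jD_j\Big)^2+2\sum_{1\le i<j\le k}(1-z_i)z_jD_iD_j+\sum_{j=0}^k\nu_j(z_j-z_{j+1})\alpha\beta.
$$

The functional $\mathcal L$ is nonnegative on every term, as required.

In general, cut the range of $x$ at the endpoints of all the intervals, at the stationary points of the nonconstant $q_e$, and where these $q_e$ equal $y_e^l$ or $y_e^u$. This produces $O(m)$ points and open intervals. On each piece, the admissible values of $z_e$ do not vary, and $\max\{q_e,y_e^l\}$ is a monotone polynomial of degree at most two. The feasible set is closed, so we may pass to the closure of each nonempty piece.

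Apply the first part to each piece. Fixing a switch selects a face. The variables $y_e$ are recovered by $t_e\le y_e\le y_e^uz_e$, because one can interpolate between the two bounds by the same fraction at every point of a convex combination. A disjunction [6] over the $O(m)$ pieces completes the formulation. ∎

## 5. Optimal Transmission Switching and Matrix Cubes.

**5.1. The lines at one bus.** Consider a bus with voltage magnitude $v_0\in[v^l,v^u]$, where $0<v^l<v^u$, and $m$ switchable lines. Line $e$ has conductance and susceptance $(g_e,b_e)\ne(0,0)$. Its far end has voltage magnitude $v_e\in[v_e^l,v_e^u]\subset(0,\infty)$. When the line is on, its angle difference satisfies $\theta_e\in[\theta_e^l,\theta_e^u]\subset(-\pi/2,\pi/2)$. As in [4], the flows are

$$
\begin{aligned}
p_{0e}&=z_e\big(g_ev_0^2-g_ev_0v_e\cos\theta_e-b_ev_0v_e\sin\theta_e\big),\\
q_{0e}&=z_e\big(-b_ev_0^2+b_ev_0v_e\cos\theta_e-g_ev_0v_e\sin\theta_e\big).
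\end{aligned}
$$

The reverse flows $p_{e0},q_{e0}$ are obtained by exchanging $v_0$ with $v_e$ and negating $\theta_e$.

Let $\mathcal B_m^1$ be the set of attainable vectors $(v,z,p,q)$, including both flow directions, with no thermal or injection limits. Let $\mathcal B_m^3$ consist of three copies of this model with independent voltages and a common $z$. It describes three uncoupled phases operated by common switches.

COROLLARY 13. *For all such line data and bounds, and all sufficiently large $m$,*

$$
\operatorname{xc}(\operatorname{conv}\mathcal B_m^1)\ge m^{c\sqrt{\log m}},\qquad\operatorname{xc}(\operatorname{conv}\mathcal B_m^3)\ge\exp(cm^{1/7}),
$$

*where $c>0$ is absolute.*

*Proof.* Put $w_e^R=z_ev_0v_e\cos\theta_e$ and $w_e^I=z_ev_0v_e\sin\theta_e$. Since $g_e^2+b_e^2>0$, the flows determine $z_ev_0^2-w_e^R$, $z_ev_e^2-w_e^R$ and $w_e^I$ linearly. On the face where all $v_e=v_e^u$, the quantities $w_e^R$, $w_e^I$ and $z_ev_0^2$ are therefore linear functions of the coordinates.

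On this face, the inequalities $w_e^R\sin\theta_e^u-w_e^I\cos\theta_e^u\ge0$ are valid. Setting them to equality gives a smaller face, on which every closed line has $\theta_e=\theta_e^u$. There $z_ev_0=w_e^R/(v_e^u\cos\theta_e^u)$ is linear too.

With $x=(v_0-v^l)/(v^u-v^l)$, an affine image of this face is

$$
\operatorname{conv}\{(z_e,\,z_ex,\,z_ex^2)_{e\in[m]}\mid x\in[0,1],\ z\in\{0,1\}^m\}.
$$

Adding equations and taking affine images does not increase formulation size. Each $1-\varphi$ defines a nonnegative affine function on this set, so Lemma 1 and Proposition 8 apply with $\gamma=1$. For three phases, repeat the construction in each phase and take $d=3$. ∎

The corollary includes the case where all far-end voltages and angles are fixed. In that case the hull for each fixed $z$ needs only one three-dimensional second-order cone and linear constraints.

**5.2. Matrix cubes.** The *matrix cube cone* $\mathcal C_{m,n}$ consists of the tuples $(Q_0,\dots,Q_m)$ of symmetric $n\times n$ matrices with $Q_0+\sum_et_eQ_e\succeq0$ for all $t\in[0,1]^m$. Ben-Tal and Nemirovski [3] give a small conservative approximation. Nie and Sturmfels [15] give exact representations of exponential size for a parametrized version, and ask how small such representations can be. For $n=2$, the cone describes a single three-dimensional second-order cone constraint under box uncertainty.

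COROLLARY 14. *For an absolute $c>0$ and all sufficiently large $m$,*

$$
\operatorname{xc}(\mathcal C_{m,2})\ge m^{c\sqrt{\log m}},\qquad\operatorname{xc}(\mathcal C_{m,4})\ge\exp(cm^{1/7}).
$$

*Proof.* Let $n=d+1$ and $\bar x=(1,x)$. Each $\varphi\in\Phi_{m,d}$ determines a tuple $Q$ through

$$
1-\varphi(x,z)=\bar x^\top\Big(Q_0+\sum_ez_eQ_e\Big)\bar x.
$$

This tuple lies in $\mathcal C_{m,n}$, because $\varphi\le1$ for all $x\in\mathbb R^d$ and all binary $z$. For fixed $(x,z)$, the right side is a nonnegative linear function on $\mathcal C_{m,n}$ whose coefficients are polynomial in $x$. Lemma 1, with the roles of the two factors exchanged, gives the factorization required by Proposition 8. ∎

## 6. Conclusion.

For quadratic on/off constraints on one shared variable, one constraint per switch always permits a semidefinite convex hull formulation of polynomial size, whereas two constraints per switch may not. With three shared variables, the size can be exponential in a power of $m$. Both lower bounds occur at a single bus of a switched AC network. For the thirteen-variable set $\Omega_m$, approximations must have size growing as a power of $1/\varepsilon$ throughout the range $\varepsilon\ge\exp(-m^{1/7})$.

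These bounds concern formulations that serve all objectives at once. They do not limit cutting planes generated for one given objective. We have not determined whether the hulls with one or two shared variables have formulations of quasi-polynomial size, or how far the dimension thirteen in Theorem 11 can be reduced.

## REFERENCES

[1] K. Anstreicher and S. Burer, *Quadratic optimization with switching variables: the convex hull for $n=2$*, Math. Program., 188 (2021).

[2] A. Atamtürk and A. Gómez, *Strong formulations for quadratic optimization with M-matrices and indicator variables*, Math. Program., 170 (2018).

[3] A. Ben-Tal and A. Nemirovski, *On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty*, SIAM J. Optim., 12 (2002).

[4] K. Bestuzheva, H. Hijazi, and C. Coffrin, *Convex relaxations for quadratic on/off constraints and applications to optimal transmission switching*, INFORMS J. Comput., 32 (2020).

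[5] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Program., 153 (2015).

[6] S. Ceria and J. Soares, *Convex programming for disjunctive convex optimization*, Math. Program., 86 (1999).

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[8] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013).

[9] O. Günlük and J. Linderoth, *Perspective reformulations of mixed integer nonlinear programs with indicator variables*, Math. Program., 124 (2010).

[10] C. Guo, H. Nagarajan, and M. Bodur, *Tightening quadratic convex relaxations for the AC optimal transmission switching problem*, arXiv:2212.12097.

[11] H. Hijazi, P. Bonami, G. Cornuéjols, and A. Ouorou, *Mixed-integer nonlinear programs featuring "on/off" constraints*, Comput. Optim. Appl., 52 (2012).

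[12] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300, 2026.

[13] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proceedings of STOC, 2015.

[14] A. Nayak, *Optimal lower bounds for quantum automata and random access codes*, in Proceedings of FOCS, 1999.

[15] J. Nie and B. Sturmfels, *Matrix cubes parametrized by eigenvalues*, arXiv:0804.4462.

[16] OpenAI, *Exponential PSD rank of positively shifted matching matrices*, preprint, github.com/openai/math, 2026.

[17] N. Pelleriti and S. Pokutta, *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.

[18] Y. Peres and W. Schlag, *Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions*, Duke Math. J., 102 (2000).

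[19] R. T. Powers and E. Størmer, *Free states of the canonical anticommutation relations*, Comm. Math. Phys., 16 (1970).

[20] A. A. Razborov, *Quantum communication complexity of symmetric predicates*, Izv. Math., 67 (2003).

[21] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018).

[22] A. A. Sherstov, *The pattern matrix method*, SIAM J. Comput., 40 (2011).

[23] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015).

[24] L. Wei, A. Atamtürk, A. Gómez, and S. Küçükyavuz, *On the convex hull of convex quadratic optimization problems with indicators*, arXiv:2201.00387.

[25] Y. Zhang, Y. Ouyang, and B. Yang, *Quadratic convexification with two switching variables via extreme rays*, arXiv:2611.15745, 2026.
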